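\documentclass[10pt,onecolumn,final]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}

\title{Control Lyapunov Functions with Neutralized Bad Brackets and Global Sampled-Data Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lie algebraic versions of the ``Artstein-Sontag'' condition are known to yield semiglobal sampled-data stabilization of single-input affine systems with drift. They require the iterated derivatives of the Lyapunov function to vanish, up to some order, along all brackets containing the drift, and they obtain the decrease from a few special vector fields. For smooth systems with any number of inputs, we show that vanishing is needed only along the bad brackets of local controllability theory, and only modulo brackets of lower weight. Any bracket below the order of vanishing may then supply the decrease. The condition may even fail on a set that contains no forward trajectory, provided that a first-order inequality holds near that set. The feedback is global and serves all sampling partitions. Under a restriction on the weights and the same inequality near zero, it is bounded on bounded sets. Both main results of Chrysafi and Tsinias are special cases. For analytic data whose bad brackets satisfy a domination inequality, we characterize exactly the points at which the Lyapunov function can be decreased locally. Three counterexamples mark the limits of the hypotheses, and two illustrative examples are given.
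\end{abstract}

\section{Introduction}
Sampled-data and discontinuous feedback can stabilize many nonlinear systems that have no continuous stabilizer; see \cite{AB,CLSS,T10}. For systems that are affine in the control,
\begin{equation}\label{sys}
\dot x=f(x)+\sum_{i=1}^m u_ig_i(x),\qquad (x,u)\in\R^n\times\R^m,\qquad f(0)=0,
\end{equation}
this leaves room to weaken the ``Artstein-Sontag'' condition \cite{Art,Son}, which asks that $fV<0$ at every nonzero point where all $g_iV$ vanish. For $m=1$, weaker conditions involving Lie brackets were found by Tsinias \cite{T12}, by Tsinias and Theodosis \cite{TT16}, and by Chrysafi and Tsinias \cite{CT}. The later work \cite{TT23} applies the conditions of \cite{TT16} to Lyapunov functions defined piecewise. The proofs in \cite{TT16,CT} use controls with one switch. Accordingly, all lower order derivatives of $V$ along brackets containing $f$ must vanish, and only particular sums of brackets can produce a decrease.

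The present paper removes these restrictions. Our conditions involve only the \emph{bad} brackets, allow them to be modified by brackets of lower weight, and accept a decrease from any bracket. Through an invariance principle in the spirit of Jurdjevic and Quinn \cite{JQ}, they also admit points at which $V$ cannot be decreased locally at all. The number of inputs is arbitrary and the conclusion is global.

Several other lines of work are related. Control Lyapunov functions defined through brackets are studied, chiefly for systems without drift, in \cite{MR,FMR}. High-order conditions for reaching a set are given in \cite{KQ,Sor}; they start from a control variation, or a sequence of switchings, with a suitable expansion. Here no variation has to be exhibited. The distinction between good and bad brackets, the weights, and the symmetrization in Lemma 1 below are due to Sussmann \cite{Sus}; see \cite{BS} for their use along a trajectory, and Beauchard and Marbach \cite{BM} for a recent and much smaller family of bad brackets. Those results compensate bad brackets \emph{as vectors} and yield local controllability. We only neutralize their action on the single function $V$, which is possible for systems that are not locally controllable.

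We now state the concept of stabilization to be used. The fields $f,g_i$ are smooth ($C^\infty$), controls are measurable and locally bounded, and $|u|:=\max_i|u_i|$. By $\pi(\cdot,x,u)$ we denote the trajectory that starts from $x$ at time zero. System \eqref{sys} is \emph{Globally Asymptotically Stabilizable by Sampled-Data Feedback (SDF-GAS)} if there is a map $\kappa:\R^+\times\R^n\to\R^m$, each $\kappa(\cdot,x)$ being a control, with the following property. For every partition $0=T_1<T_2<\cdots$ with $T_\nu\to\infty$, the solutions of \eqref{sys} under
\[
u(t)=\kappa(t-T_\nu,x(T_\nu)),\qquad t\in[T_\nu,T_{\nu+1}),
\]
exist for all $t\ge0$, and zero is stable and globally attractive, uniformly with respect to the partition and to bounded sets of initial states. We write \emph{BSDF-GAS} if, in addition, $\kappa$ is bounded on $\R^+\times K$ for every bounded set $K$. These properties imply the semiglobal ones, SDF-SGAS and BSDF-SGAS, of \cite{CT}, where the feedback may depend on the partition and on the ball of initial states.

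Feedback will be obtained from the next result. It is a variant of the known passage from asymptotic controllability to stabilization \cite{CLSS,T10}, and its proof orders tubes of trajectories as in \cite{AB}.

\begin{prop}
Let $V:\R^n\to\R^+$ be continuous, positive definite and proper. Assume that, for all $x\ne0$ and $\eta>0$, some control steers $x$ into $\{V<\eta\}$ without leaving $\{V<2V(x)\}$. Then \eqref{sys} is SDF-GAS. Suppose further that, for some $M>0$ and $r\in(0,\infty]$, these controls can be chosen with $|u|\le M$ whenever $V(x)\le r$. Then \eqref{sys} is BSDF-GAS, with $|\kappa(t,x)|\le M$ whenever $V(x)\le r/4$.
\end{prop}

Section II states the main results (Propositions 2--5), Section III contains the proofs, and Section IV is devoted to examples.

We use the following notation. Vector fields act on functions by $XV:=(DV)X$, and $\ad_XY:=[X,Y]:=XY-YX$. The time-one map of $X$ is $e^X$. A \emph{bracket} is a formal Lie monomial in $f,g_1,\dots,g_m$, these letters included, and the same symbol denotes the corresponding vector field. Its \emph{multidegree} $(p,q_1,\dots,q_m)$ counts the occurrences of the letters, and its \emph{length} is their total number. A \emph{weight} is a tuple $w=(w_0,\dots,w_m)$ of positive integers, and a bracket $b$ has weight $w(b):=pw_0+\sum q_iw_i$. For $m=1$, the Lie algebra generated by the elements $\ad_g^kf$, $k\ge0$, is invariant under $\ad_g$. This gives the classical elimination rule:
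\begin{equation}\label{elim}
\text{every bracket containing $f$ is a Lie polynomial, of the same multidegree, in the $\ad_g^kf$.}
\end{equation}

\section{Main Results}
Let $\mathcal H$ be either of the following families, whose members are called \emph{bad}:
\begin{itemize}
\item Sussmann's family $\mathcal H_S$ of all brackets with $p$ odd and $q_1,\dots,q_m$ even;
\item the bad part of a factor-parity Hall set with $f$ bad and $g_1,\dots,g_m$ good \cite[Definition 2.15]{BM}.
\end{itemize}
Both contain $f$. The reader may keep to $\mathcal H_S$, for which nothing from \cite{BM} is needed.

Fix a smooth function $V$, a point $x$ and a weight $w$. A \emph{correction} of a bad bracket $b$ is a vector field
\begin{equation}\label{corr}
\hat b=b+\sum_{w(a)<w(b)}\phi_{ab}\,a ,
\end{equation}
where $a$ runs over all brackets of lower weight and the functions $\phi_{ab}$ are smooth near $x$. The choice $\hat b=b$ is allowed. We say that $x$ is \emph{$w$-regular} if one of the two conditions below holds.

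\medskip\noindent\textbf{Condition I.} There are an integer $N\ge1$ and a correction $\hat b$ of each bad bracket of weight at most $N$, such that
\begin{equation}\label{van}
(\hat b_1\hat b_2\cdots\hat b_kV)(x)=0\quad\text{for all }k\ge1\text{ and }b_1,\dots,b_k\in\mathcal H\text{ with }\sum_{j=1}^kw(b_j)<N,
\end{equation}
and one of the following properties holds:
\begin{itemize}
\item[\textbf{Q1}] $(BV)(x)\ne0$ for some bracket $B$ with $w(B)<N$;
\item[\textbf{Q2}] $(B^2V)(x)<0$ for some bracket $B$ with $2w(B)<N$;
\item[\textbf{Q3}] $(\hat f^{\,l}V)(x)<0$ for an integer $l$ with $lw_0=N$;
\item[\textbf{Q4}] $(\hat bV)(x)<0$ for a bad bracket $b=\ad_{g_i}^{2k}f$ of weight $N$.
\end{itemize}

\medskip\noindent\textbf{Condition II.} There is a bracket $B$ with $(BV)(x)\neq0$ such that every bad bracket $b$ with $w(b)\le w(B)$ is \emph{dominated} at $x$. This means that, for some constant $C$ and on some neighborhood of $x$,
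\begin{equation}\label{dom}
|bV|\le C\,\Gamma_b,\qquad \Gamma_b:=\Big(\sum_{w(a)<w(b)}(aV)^2\Big)^{1/2},
\end{equation}
except that for $b=f$ only the inequality $fV\le C\,\Gamma_f$ is required.

\medskip
Condition I concerns finitely many derivatives at $x$. Condition II concerns a neighborhood, but involves only first derivatives of $V$. A point $x\ne0$ is \emph{singular} if $(g_iV)(x)=0$ for all $i$. Let $E$ be the set of singular points that are not $w$-regular for any weight $w$. Thus the weight, the integer $N$ and the corrections may all vary from point to point. The following result generalizes \cite[Proposition 2]{CT}.

\begin{prop}
Let $V:\R^n\to\R^+$ be smooth, positive definite and proper. Assume that $E$ is empty or, more generally, that
\begin{itemize}
\item[(a)] each point of $E$ has a neighborhood on which, for some constant $C\ge0$,
\begin{equation}\label{hold}
fV\le C\sum_{i=1}^m|g_iV| ;
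\end{equation}
\item[(b)] no trajectory defined on $[0,\infty)$, with bounded control, stays in $E$.
\end{itemize}
Then system \eqref{sys} is SDF-GAS.
\end{prop}

For bounded feedback, let $E^*\supset E$ be the set of singular points that are not $w$-regular for any weight satisfying
\begin{equation}\label{light}
w_0<\min\{w_1,\dots,w_m\}.
\end{equation}

\begin{prop}
In addition to the hypotheses of Proposition 2, assume that there are $r\in(0,\infty]$ and $C\ge0$ such that \eqref{hold} holds on $\{V<r\}$ and no trajectory defined on $[0,\infty)$, with $|u|\le C$, stays in $E^*\cap\{V<r\}$. Then \eqref{sys} is BSDF-GAS. For every $\varepsilon>0$, the feedback can be chosen with $|\kappa(t,x)|\le C+\varepsilon$ whenever $V(x)\le r/8$.
\end{prop}

\begin{rem}
We check that these statements, with $m=1$, $\mathcal H=\mathcal H_S$ and $\hat b=b$, contain Propositions 2 and 3 of \cite{CT}. That work uses certain sums $\lambda_{d,q}$ of brackets of length $d$ with $q<d$ letters $g$, among them $\lambda_{k+1,k}=(-1)^k\ad_g^kf$. Say that \emph{type $(d,q)$ vanishes} if all products of these fields, with total length $d$ and $q$ letters $g$, annihilate $V$ at $x$. By \eqref{elim}, the same is then true of all products of bad brackets of that type.

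At a singular point $x$, \cite[Proposition 2]{CT} offers two alternatives. The first is $(fV)(x)<0$, which is Q3 with $l=1$ for any weight. The second is that, for some $L\geq1$, all types with $d\le L$ vanish, $(f^{L+1}V)(x)\le0$, and one of the following holds:
\begin{itemize}
\item P1: $(f^{L+1}V)(x)<0$;
\item P2(i): $(\lambda_{L+1,j}V)(x)\ne0$ for an odd $j$, and type $(L+1,q)$ vanishes for even $q$ with $0<q<j$;
\item P2(ii): $L$ is odd, $(\lambda_{L+1,j}V)(x)\ne0$ for an odd $j\le L-2$, and type $(L+1,q)$ vanishes for even $q$ with $j<q<L$;
\item P2(iii): $L$ is even and $((\ad_g^Lf)V)(x)<0$.
\end{itemize}
Put $K=L+2$ and $w^\pm=(K,K\pm1)$. A product of bad brackets of type $(d,q)$ has $q$ even, $q<d$, and weight $Kd\pm q$. If $d\ge L+2$, it is heavier than every bracket of length $L+1$. Hence P1 gives Q3 with $w^+$. If P1 fails, then $(f^{L+1}V)(x)=0$, and P2(i) and P2(ii) give Q1 with $w^+$ and $w^-$, respectively. Here $B$ is a suitable summand of $\lambda_{L+1,j}$ and $N=w(B)+1$. Finally, P2(iii) gives Q4 with $w=(1,1)$. Thus $E=\varnothing$.

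In \cite[Proposition 3]{CT}, P2(ii) is replaced by an instance of P2(i). Property P2(iii) is supplemented by the vanishing of the types $(L+1,q)$, $q<L$, and so gives Q4 with $w^+$. Thus $E^*=\varnothing$. The remaining assumption made there implies \eqref{hold} on bounded sets.
\end{rem}

\begin{rem}
If each bad $b$ satisfies $b(x)\in\operatorname{span}\{a(x):w(a)<w(b)\}$, as in \cite{Sus,BM}, then constant coefficients in \eqref{corr} give $\hat b(x)=0$, and \eqref{van} holds for every $N$. Condition I therefore includes both compensation by vectors and the vanishing hypothesis of \cite{CT}, as well as mixtures of the two. If $f=0$, then \eqref{van} is automatic for $\mathcal H_S$, and Q1 is the bracket condition of \cite{MR} for smooth data. Property Q2 with $B=g_i$ is a second-order condition of the kind used in \cite{Sor}.
\end{rem}

Call $x$ a \emph{descent point} if, for every $\varepsilon>0$, some trajectory of duration at most $\varepsilon$ starts from $x$, stays within distance $\varepsilon$ of $x$, and ends in $\{V<V(x)\}$. Under domination these points can be identified exactly. Recall that, for analytic fields, an integral manifold of $\operatorname{Lie}\{f,g_1,\dots,g_m\}$ passes through each point \cite{Nag}. We call it the \emph{leaf} and give it its manifold topology.

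\begin{prop}
Let $f,g_i,V$ be real analytic, and assume that, for some weight, every bad bracket is dominated at $x$. Then $x$ is a descent point if and only if it is not a local minimizer of $V$ on its leaf. In particular, \eqref{sys} is SDF-GAS if $V$ is positive definite and proper, the domination assumption holds at every singular point, and no singular point is such a minimizer.
\end{prop}

The last result rules out three natural relaxations of the hypotheses.

\begin{prop}
Let $\mathcal H=\mathcal H_S$.
\begin{itemize}
\item[(i)] Fix any odd $p$ and any even $q_1,\dots,q_m$, not all zero. If the brackets of this multidegree are deleted from $\mathcal H$, Proposition 2 becomes false.
\item[(ii)] If \eqref{van} is imposed only for $k=1$, Proposition 2 becomes false.
\item[(iii)] For $m=1$, Proposition 3 becomes false if any single weight violating \eqref{light} is admitted in the definition of $E^*$.
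\end{itemize}
In each case the failure occurs with the modified set $E$ or $E^*$ empty.
\end{prop}

\section{Proof of main results}
\noindent\textbf{Proof of Proposition 1:} Let $A_j:=\{2^{j-1}\le V\le2^j\}$, $j\in\mathbb Z$. A point of $A_j$ can be steered close to the equilibrium and then left with $u=0$ for one unit of time. So it has a control of duration at least one whose trajectory stays in $\{V<2^{j+1}\}$ and ends in $\{V<2^{j-1}\}$. The same control works for nearby points. Hence $A_j$ is a finite union of nonempty compact sets, each served by one such control. Enumerate all these sets as $D_\nu$, $\nu\in\mathbb Z$, with controls $u_\nu$ and durations $\tau_\nu\ge1$, so that the index $j(\nu)$ of the corresponding shell is nondecreasing. Choose numbers $\gamma_\nu$ with $\gamma_\nu-\gamma_{\nu-1}=\tau_\nu$. Put $\ell(0):=-\infty$ and
\[
\ell(z):=\min\{\gamma_\nu-s:\ 0\le s\le\tau_\nu,\ z\in\pi(s,D_\nu,u_\nu)\},\qquad z\ne0 .
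\]
The minimum exists by compactness, since the admissible $\nu$ are bounded below and $\gamma_\nu-s\ge\gamma_{\nu-1}\to\infty$ as $\nu\to\infty$.

Set $\kappa(\cdot,0):=0$. For $z\ne0$, take a minimizing pair $(\nu,s)$ and let $\kappa(\cdot,z)$ begin with $u_\nu(s+\cdot)$ on $[0,\tau_\nu-s)$. If the point reached is zero, continue with the zero control. Otherwise it lies in some $D_\mu$ with $\mu<\nu$; apply the whole of $u_\mu$, and repeat. As $\tau_\mu\ge1$, this defines a control on $[0,\infty)$. Since $\gamma_\mu\le\gamma_\nu-\tau_\nu$, we have $\ell(\pi(t,z,\kappa(\cdot,z)))\le\ell(z)-t$. For every partition, the closed-loop solutions therefore satisfy
\begin{equation}\label{clock}
\ell(x(t))\le\ell(x(0))-t .
\end{equation}
Let $\bar\gamma_j:=\max\{\gamma_\nu:j(\nu)=j\}$. If $V(z)\le2^j$, then $\ell(z)\le\bar\gamma_j$. If $z\neq0$ and $\ell(z)\le\bar\gamma_j$, then a minimizing index satisfies $j(\nu)\le j+1$, so $V(z)<2^{j+2}$. With \eqref{clock}, these facts give $V(x(t))\le8V(x(0))$ and uniform convergence to zero.

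Finally, if $2^{j-1}<V(z)\le2^j$, then $\kappa(\cdot,z)$ uses only controls chosen for points with $V\le2^{j+1}<4V(z)$. Under the additional hypothesis, all but finitely many of the controls chosen for such points are bounded by $M$, and all are if $V(z)\le r/4$. \hfill$\square$

\medskip
The remaining proofs rest on two lemmas. Fix $w$ and $N$. Consider the free associative algebra on $X_0,\dots,X_m$, which stand for $f,g_1,\dots,g_m$, modulo the words of weight greater than $N$. Let $\mathfrak g$ be the nilpotent Lie algebra generated by the $X_i$ in this quotient, let $G:=\exp\mathfrak g$, and let $\delta_\rho$, $\rho>0$, be the automorphism $X_i\mapsto\rho^{w_i}X_i$. We regard brackets as elements of $\mathfrak g$.

An \emph{extended control} is a bounded measurable family $v=(v_a)$ on an interval $[0,T]$, indexed by the letters and by the brackets of weight at most $N$. Its \emph{size} is the maximum of $T$ and $\sup|v_a|$. Its \emph{signature} is $\Sigma(v):=\sigma(T)\in G$, where $\dot\sigma=\sigma\sum v_aa$ and $\sigma(0)=1$. Concatenation of controls multiplies signatures. We call $v$ \emph{ordinary} if $v_{X_0}=1$ and $v_a=0$ for all brackets of length greater than one. The signatures of piecewise constant ordinary controls form a semigroup $S$, invariant under all $\delta_\rho$. Its interior and closure in $G$ are denoted by $S^\circ$ and $\bar S$.

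\begin{lem}
\begin{itemize}
\item[(a)] $S^\circ\ne\varnothing$ and $\bar SS^\circ\subset S^\circ$. Each point of $S^\circ$ has a neighborhood consisting of signatures of ordinary controls of uniformly bounded size.
\item[(b)] There is $Z=\sum z_bb$, the sum being over bad brackets of weight at most $N$, such that $\exp Z\in S^\circ$. If $f$ occurs in the sum, then $z_f\ge0$.
\item[(c)] $\exp b\in\bar S$ if $b=X_0$, or if $b=\ad_{X_i}^{2k}X_0$ has weight $N$.
\end{itemize}
\end{lem}

\noindent\emph{Proof:} (a) Let $O$ be the interior of the set of signatures of piecewise constant ordinary controls of size at most one. The left-invariant fields $X_0+\sum u_iX_i$, $|u|\le1$, generate $\mathfrak g$. By Krener's theorem \cite{Kre}, the initial point $1$ therefore lies in the closure of $O$. Let $h\in S^\circ$ and choose $s\in O$ with $hs^{-1}\in S$. Then $(hs^{-1})O$ is the required neighborhood of $h$. Next, given $s\in\bar S$, choose $s'\in S$ so close to $s$ that $(s')^{-1}sh\in S^\circ$. Then $sh$ lies in the open subset $s'S^\circ$ of $S$.

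(b) For $\mathcal H_S$ we follow \cite{Sus}. The sign changes $X_i\mapsto-X_i$, $i\ge1$, and the reversal of words generate a finite abelian group $\Lambda$ of linear maps. These maps commute with $\exp$ and preserve $S$, because they correspond to changing the sign of an input and to reading a control backwards. So they preserve $S^\circ$. Reversal multiplies a bracket of length $d$ by $(-1)^{d-1}$. Hence $\Lambda$ fixes each bad bracket, and $\sum_{\lambda\in\Lambda}\lambda a=0$ for every other bracket $a$.

Let $\mathfrak g^k$ be the span of the brackets of length at least $k$. Suppose that $\exp(Y+R)\in S^\circ$, where $Y$ is a combination of bad brackets and $R\in\mathfrak g^k$. For $k=1$ this is possible by (a). The product of the elements $\exp(Y+\lambda R)$, $\lambda\in\Lambda$, belongs to $S^\circ$. Since $[Y+\lambda R,Y+\lambda'R]\in\mathfrak g^{k+1}$, the Campbell-Baker-Hausdorff formula shows that its logarithm equals $|\Lambda|Y+\sum_\lambda\lambda R$ modulo $\mathfrak g^{k+1}$. This sum is a combination of bad brackets. Induction up to $k=N+1$ yields $Z$.

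For a factor-parity family we use two facts from \cite{BM}. Its span is a Lie subalgebra, because bad elements follow good ones in the Hall order (see Proposition 2.14 there and its proof). Moreover, an analytic affine system is small-time locally controllable at any point where its brackets span the tangent space and all bad brackets vanish (Theorem 1.6 there). Thus $H:=\exp(\operatorname{span}\mathcal H)$ is a closed subgroup of $G$, invariant under dilations. The left-invariant fields $X_i$ descend to $H\backslash G$ and satisfy the hypotheses just quoted at the coset $H$. Signatures of measurable ordinary controls lie in $\bar S$, so $H\bar S$ is a neighborhood of $1$. By dilation, $H\bar S=G$. Take $s'\in S^\circ$ and write $(s')^{-1}=hs$ with $h\in H$, $s\in\bar S$. Then $ss'=h^{-1}\in H\cap S^\circ$, and we let $Z$ be its logarithm.

In both cases $z_f$ is the duration of a control with signature $\exp Z$.

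(c) This is a familiar limiting argument; compare \cite{Agr}. The case $b=X_0$ is clear. For real $y$, we have $\exp(yX_i)=\lim_{\tau\downarrow0}\exp(\tau X_0+yX_i)\in\bar S$. Hence the semigroup $\bar S$ contains
\[
\exp(yX_i)\exp(\tau X_0)\exp(-yX_i)=\exp\Big(\tau\sum_{j=0}^{2k}\frac{y^j}{j!}\ad_{X_i}^jX_0\Big),\qquad\tau>0,
\]
where the terms with $j>2k$ are absent because their weight exceeds $N$. Take $\tau=(2k)!/y^{2k}$ and let $y\to\infty$. \hfill$\square$

\medskip
Now fix $x\in\R^n$. For an extended control $v$ and small $t>0$, let $x_t(v)$ be the endpoint of
\begin{equation}\label{ext}
\frac{dz}{ds}=\sum_at^{w(a)}v_a(s)\,a(z),\qquad z(0)=x .
\end{equation}
For controls of bounded size and small $t$, this solution exists and stays within $O(t)$ of $x$.

\begin{lem}
Suppose that, along a sequence $t\downarrow0$, there are extended controls $v^t$ of bounded size whose signatures converge to a point of $S^\circ$, and that $V(x_t(v^t))\le V(x)-ct^N$ for some $c>0$. Then $x$ is a descent point. If \eqref{light} holds, the descent can be achieved with arbitrarily small $|u|$.
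\end{lem}

\noindent\emph{Proof:} Write $g_0:=f$. Let $c_t$ be the linear functional on the truncated algebra that sends a word $X_{i_1}\cdots X_{i_k}$ of weight $d\le N$ to $t^d(g_{i_1}\cdots g_{i_k}V)(x)$, and sends $1$ to $V(x)$. Apply the fundamental theorem of calculus $N+1$ times to $V$ along \eqref{ext}. The remainder and all terms of weight greater than $N$ are $O(t^{N+1})$. We obtain the truncated Chen-Fliess expansion
\begin{equation}\label{CF}
V(x_t(v))=c_t(\Sigma(v))+O(t^{N+1}),
\end{equation}
uniformly over controls of bounded size. By Lemma 1(a), for small $t$ there are ordinary controls $u^t$ of bounded size with $\Sigma(u^t)=\Sigma(v^t)$. By \eqref{CF},
\[
V(x_t(u^t))\le V(x)-ct^N+O(t^{N+1})<V(x).
\]
After a change of time, \eqref{ext} with control $u^t$ is \eqref{sys} with inputs $t^{w_i-w_0}u^t_{X_i}(s/t^{w_0})$, on an interval of length $O(t^{w_0})$. Both assertions follow. \hfill$\square$

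\medskip
\noindent\textbf{Proof of Proposition 2:} We first show that Lemma 2 applies at every $w$-regular point $x$. Let $N$ be as in Condition I, or put $N:=w(B)$ under Condition II. With $Z$ from Lemma 1(b), define
\[
\hat Z_t:=\sum_bz_b\,t^{w(b)}\,\hat b .
\]
Fix $\rho>0$. An integral curve $z(s)$, $0\le s\le1$, of $\hat Z_{\rho t}$ near $x$ solves the differential equation in \eqref{ext} with
\begin{equation}\label{lift}
v_a(s)=z_a\rho^{w(a)}+\sum_{w(b)>w(a)}z_b\,\rho^{w(b)}\,t^{w(b)-w(a)}\phi_{ab}(z(s)),
\end{equation}
where $z_a:=0$ if $a$ does not occur in $Z$. The last sum is $O(t)$. So the signature of this control tends to $\exp(\delta_\rho Z)\in S^\circ$. Only a uniform bound on the $\phi_{ab}$ is used here, and they may depend on $t$. We distinguish four cases.

\textbf{CASE 1}: Condition I holds with Q1. By Taylor's formula and \eqref{van}, the point $y_t:=e^{\hat Z_t}(x)=x+O(t)$ satisfies
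\begin{equation}\label{flat}
V(y_t)=\sum_{k=0}^N\frac{(\hat Z_t^kV)(x)}{k!}+O(t^{N+1})=V(x)+O(t^N).
\end{equation}
Put $\beta:=w(B)$, and continue from $y_t$ for unit time along $\varepsilon t^\beta B$. The signature of the whole control tends to $\exp Z\exp(\varepsilon B)$, which lies in $S^\circ$ if the constant $|\varepsilon|$ is small. The final value of $V$ is
\begin{equation}\label{probe}
V(y_t)+\varepsilon t^\beta(BV)(y_t)+\tfrac12\varepsilon^2t^{2\beta}(B^2V)(y_t)+O(t^{3\beta}).
\end{equation}
Since $\beta<N$, this equals $V(x)+\varepsilon t^\beta(BV)(x)+O(t^{\beta+1})$. Lemma 2 applies once $\varepsilon(BV)(x)<0$.

\textbf{CASE 2}: Condition I holds with Q2. Use the same controls with $\varepsilon$ and $-\varepsilon$. Since $2\beta<N$, the average of the two values \eqref{probe} is $V(x)+\frac12\varepsilon^2t^{2\beta}(B^2V)(x)+O(t^{2\beta+1})$. One of the two signs gives at most the average along a sequence $t\downarrow0$, and Lemma 2 applies.

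\textbf{CASE 3}: Condition I holds with Q3 or Q4. Put $b=f$ in the first instance and $l=1$ in the second, so that $lw(b)=N$ and $(\hat b^lV)(x)<0$. Follow $t^{w(b)}\hat b$ and then $\hat Z_{\rho t}$, each for unit time. As in \eqref{lift}, the signature tends to $\exp b\,\exp(\delta_\rho Z)$, which lies in $S^\circ$ by Lemma 1(a),(c). By Taylor's formula and \eqref{van}, the final value of $V$ is
\[
\sum_{i+j\le N}\frac{t^{iw(b)}(\hat b^i\hat Z_{\rho t}^jV)(x)}{i!\,j!}+O(t^{N+1})=V(x)+t^NP(\rho)+O(t^{N+1}),
\]
where $P$ is a polynomial with $P(0)=(\hat b^lV)(x)/l!<0$. Fix $\rho>0$ with $P(\rho)<0$ and apply Lemma 2.

\textbf{CASE 4}: Condition II holds. Take one constant $C$ and one neighborhood for the finitely many inequalities \eqref{dom}, and choose
\[
\phi_{ab}:=-C\operatorname{sgn}(z_b)\,\frac{aV}{(\Gamma_b^2+\eta^2)^{1/2}},\qquad\eta:=t^{N}.
\]
These functions are smooth and bounded by $C$. Domination gives $z_b\,bV\le C|z_b|\Gamma_b$; for $b=f$ this uses $z_f\ge0$. Since $\Gamma^2(\Gamma^2+\eta^2)^{-1/2}\ge\Gamma-\eta$ for $\Gamma\geq0$, we get $z_b\,\hat bV\le C|z_b|\eta$. Consequently
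\begin{equation}\label{noloss}
V(e^{\hat Z_t}(z))\le V(z)+O(t^{N+1}),\qquad\text{uniformly for $z$ near $x$.}
\end{equation}
Follow $\varepsilon t^NB$ and then $\hat Z_t$, each for unit time. The signature tends to $\exp(\varepsilon B)\exp Z$, which lies in $S^\circ$ for small $|\varepsilon|$. The final value of $V$ is at most $V(x)+\varepsilon t^N(BV)(x)+O(t^{N+1})$. Lemma 2 applies once $\varepsilon(BV)(x)<0$.

At a nonzero point that is not singular, a constant control makes $\dot V$ negative. Hence every nonzero point outside $E$ is a descent point.

We now verify the hypothesis of Proposition 1. Fix $x^0\ne0$ and put $\Omega:=\{V<2V(x^0)\}$. Let $\mathcal R$ be the closure of the set of points reachable from $x^0$ without leaving $\Omega$. By continuous dependence on initial states, a trajectory that starts in $\mathcal R\cap\Omega$ remains in $\mathcal R$ as long as it remains in $\Omega$. We must show that $c:=\min_{\mathcal R}V$ is zero.

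Suppose that $c>0$. The nonempty compact set $\mathcal M:=\mathcal R\cap\{V=c\}\subset\Omega$ contains no descent point, so $\mathcal M\subset E$. By (a) and compactness, \eqref{hold} holds with one constant $C$ on an open set $O$ with $\mathcal M\subset O\subset\Omega$. Consider on $O$ the inclusion
\begin{equation}\label{incl}
\dot x\in f(x)-C\sum_{i=1}^m\operatorname{Sgn}((g_iV)(x))\,g_i(x),
\end{equation}
where $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}0:=[-1,1]$. Its right side is upper semicontinuous with compact convex values. So it has a maximal solution starting in $\mathcal M$, and by Filippov's lemma this solution is a trajectory of \eqref{sys} with $|u|\le C$; see \cite{AC}. Along it, $\dot V=fV-C\sum|g_iV|\le0$. Since it stays in $\mathcal R$, it stays in $\mathcal M$. By compactness it is defined on $[0,\infty)$, which contradicts (b). Thus $c=0$, and Proposition 1 applies. \hfill$\square$

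\medskip
\noindent\textbf{Proof of Proposition 3:} Fix $\varepsilon>0$. At a nonzero nonsingular point of $\{V<r\}$, the constant control $u_i=-(C+\varepsilon)\operatorname{sgn}((g_iV)(x))$ makes $\dot V$ negative. At a singular point outside $E^*$, Lemma 2 provides descent with $|u|\le\varepsilon$. For $V(x^0)\le r/2$, repeat the last two paragraphs of the previous proof, admitting only controls with $|u|\le C+\varepsilon$. If $c>0$, then $\mathcal M\subset E^*\cap\{V<r\}$, and \eqref{incl} with $O=\Omega$ produces a trajectory excluded by the hypothesis. Hence $c=0$. For $V(x^0)>r/2$, use the controls obtained in the proof of Proposition 2. Proposition 1, with $M=C+\varepsilon$ and $r/2$ in place of $r$, completes the proof. \hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition 4:} Suppose that $x$ is a local minimizer on its leaf. Take an embedded piece of the leaf through $x$, closed in a small open ball, on which $V\ge V(x)$. All fields of the system are tangent to this piece. A trajectory from $x$ cannot leave it while remaining in the ball, so $x$ is not a descent point.

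Suppose now that $x$ is not a local minimizer. Choose brackets $a_1,\dots,a_d$ whose values at $x$ form a basis of the tangent space of the leaf. Then $\psi(\theta):=e^{\theta_da_d}\circ\cdots\circ e^{\theta_1a_1}(x)$ is an analytic local parametrization of the leaf, and zero lies in the closure of $\{\theta:V(\psi(\theta))<V(x)\}$. By the curve selection lemma \cite{Loj}, there is an analytic arc $\theta(s)$ with $\theta(0)=0$ that lies in this set for small $s>0$. Thus $V(\psi(\theta(s)))\le V(x)-cs^k$ for some $c>0$ and some integer $k\ge1$.

Take an integer $K>\max_jw(a_j)$ and put $N:=kK$. The point $\psi(\theta(t^K))$ is reached in \eqref{ext} by $d$ consecutive unit-time controls, of amplitudes $|\theta_j(t^K)|t^{-w(a_j)}\to0$. Continue along the field $\hat Z_t$ of Case 4, constructed for this $N$. The signature tends to $\exp Z$. By \eqref{noloss}, the final value of $V$ is at most $V(x)-ct^N+O(t^{N+1})$. Lemma 2 shows that $x$ is a descent point.

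Under the assumptions of the last assertion, every nonzero point is a descent point. Therefore $\min_{\mathcal R}V=0$ in the proof of Proposition 2, and Proposition 1 applies. \hfill$\square$

\medskip
Several systems below have the form
\begin{equation}\label{form}
g=\partial_y,\qquad f=\sum_ky^kF_k,
\end{equation}
where the fields $F_k$ do not depend on $y$ and have no $y$-component. The field $\ad_g^kf$ is tangent to $\{y=0\}$ and equals $k!F_k$ there. By \eqref{elim}, a bracket of multidegree $(p,q)$, $p\ge1$, is tangent to $\{y=0\}$ and restricts to a linear combination of brackets of $F_{k_1},\dots,F_{k_p}$ with $k_1+\dots+k_p=q$. From now on $\hat b=b$, and $\partial_i$ stands for $\partial/\partial x_i$.

\medskip
\noindent\textbf{Proof of Proposition 5:} The constructions use sign-definite integrals, as is customary for obstructions to controllability \cite{Kaw,BM}. Each system has a scalar state $z$, and we write $\zeta:=\log|z|$ where $z\ne0$.

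(i) Let $p=2k+1$ and $\sum q_i=2d$. Renumber the inputs so that $q_1\ge2$. With $\xi_0:=y_1$, consider
\[
\dot y_i=u_i\ \ (1\le i\le m),\qquad\dot\xi_j=\xi_{j-1}\ \ (1\le j\le k),\qquad\dot z=z\mu,\qquad\mu:=\xi_k^2\,y_1^{q_1-2}y_2^{q_2}\cdots y_m^{q_m}.
\]
Since $|z|$ never decreases, the system is not SDF-GAS. The linear subsystem with state $\eta=(y,\xi_1,\dots,\xi_k)$ is controllable. So there is a positive definite quadratic form $U(\eta)$ with $fU\le-|\eta|^2$ wherever all $g_iU$ vanish. Put $V:=\log(1+z^2)+KU^d$. At singular points with $\eta\ne0$, we have $fV\le2\mu-KdU^{d-1}|\eta|^2$. Both terms are homogeneous of degree $2d$, so this is negative for large $K$.

Consider a point with $\eta=0$, $z\ne0$. Let $e_0,\dots,e_m$ be the multidegrees of the letters. Assign to $y_i$, $\xi_j$, $\zeta$ the multidegrees $e_i$, $je_0+e_1$, $(p,q_1,\dots,q_m)$. Each letter, acting on polynomials, lowers the multidegree by its own. At $\eta=0$, a bracket can thus have nonzero components only along coordinates of its own multidegree. All remaining bad brackets vanish there, and \eqref{van} holds for every $N$. Put
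\[
A:=\ad_f^kg_1,\qquad Y:=\ad_{g_1}^{q_1-2}\ad_{g_2}^{q_2}\cdots\ad_{g_m}^{q_m}f,\qquad B:=\ad_A^2Y.
\]
Then $A=(-1)^k\partial_{\xi_k}+h(\eta)\partial_\zeta$ for a polynomial $h$. If $d=1$, then $h=0$ and $Y=f$. If $d\ge2$, then $Y$ is a positive multiple of $\xi_k^2\partial_\zeta$. In both cases $B$ is a positive multiple of $\partial_\zeta$, and Q1 holds.

(ii) Consider
\[
\dot y=u,\qquad\dot x_1=y^2-x_1^3,\qquad\dot x_2=y^3-x_2,\qquad\dot z=z(x_1^4+x_2y^4),
\]
with $V=y^2+x_1^2+x_2^2+\log(1+z^2)$. On $\{y=0\}$ we have $fV=-2x_2^2-2x_1^4/(1+z^2)$. This is negative unless $x_1=x_2=0$. At the remaining singular points, $dV$ is a nonzero multiple of $d\zeta$.

Give $y,x_1,x_2,\zeta$ the degrees $1,2,3,7$. The field $f$ does not lower degrees, and $g$ lowers them by one. So a bracket with fewer than seven letters $g$ annihilates $V$ at these points. Any other bad bracket of length at most nine is a multiple of $\ad_g^8f=0$. On the other hand, $[\ad_g^3f,\ad_g^4f]=144\,\partial_\zeta$ has length nine. Hence Q1 and the weakened form of \eqref{van} hold with $w=(1,1)$, $N=10$.

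If the system were SDF-GAS, some trajectory from $(0,0,0,z_0)$, $z_0\ne0$, would tend to zero with $|y|,|x_1|\le1$ throughout. Along it, $x_1\ge0$ and $\frac{d}{dt}(x_1\pm x_2)\ge-(x_1\pm x_2)$, so $|x_2|\le x_1$. Then $\frac{d}{dt}(\zeta+x_1^2/2)=x_1y^2+x_2y^4\ge0$, which contradicts $\zeta\to-\infty$.

(iii) Let $w_0\ge w_1$, and consider
\[
\dot y=u,\qquad\dot x_1=y,\qquad\dot z=z(x_1^2y^2-z^2y^6),\qquad V=y^2+x_1^2+z^2 .
\]
As $fV$ is divisible by $y$, \eqref{hold} holds on bounded sets. At points with $y=0$, $x_1\ne0$, we have $f=0$ and $[g,f]V=2x_1$. Condition I holds with Q1 and $N=w_0+w_1+1$, since \eqref{van} then involves only powers of $f$.

At points with $y=x_1=0$, $z\ne0$, take $N=w_0+6w_1\le3w_0+4w_1$. A bad bracket of smaller weight has $q\le2$, or has multidegree $(1,4)$. In the notation \eqref{form}, $F_0=F_4=0$ and $F_2=x_1^2z\,\partial_z$, so all these brackets vanish at the point. Since $(\ad_g^6f)V=-1440z^4$, Condition I holds with Q4.

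Suppose that a trajectory with $z(0)\neq0$ tends to zero under a control with $|u|\le M$, $M>0$. Then
\[
\frac{d}{dt}(x_1y^5)=y^6+5x_1y^4u\ge\tfrac12y^6-\tfrac{25}{2}M^2x_1^2y^2 .
\]
With $\delta:=2/(25M^2)$ we get $\frac{d}{dt}(\zeta+\delta x_1y^5)\ge(\delta/2-z^2)y^6$, which is nonnegative for large $t$. This contradicts $\zeta\to-\infty$. The system is not BSDF-GAS. \hfill$\square$

\section{Illustrative examples}
In both examples $\mathcal H=\mathcal H_S$ and $w=(2,3)$. Thus \eqref{light} holds, and the field $F_k$ in \eqref{form} carries the weight $2+3k$.

\medskip\noindent\textbf{Example 1.} Consider
\begin{equation}\label{ex1}
\dot y=u,\quad\dot x_1=y,\quad\dot x_2=y^3,\quad\dot x_3=x_1y^3+x_4^2y^2+y^6,\quad\dot x_4=-x_4+y^2 .
\end{equation}
The half-space $\{x_4\ge0\}$ is forward invariant, so the system is not locally controllable at any equilibrium.

\medskip\noindent CLAIM: System \eqref{ex1} satisfies the hypotheses of Propositions 2 and 3 with $V=y^2+x_1^2+x_2^2+x_3^2+x_4^4$, and is therefore BSDF-GAS. No smooth positive definite function having zero as an isolated critical point satisfies the hypotheses of \cite[Proposition 2]{CT}. In particular, no analytic one does.

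\medskip\noindent\emph{Proof of Claim:} The nonzero fields in \eqref{form} are
\[
F_0=-x_4\partial_4,\quad F_2=\partial_4+x_4^2\partial_3,\quad F_6=\partial_3,\qquad F_1=\partial_1,\quad F_3=\partial_2+x_1\partial_3 .
\]
Those of even index commute with those of odd index, and $[F_1,F_3]=\partial_3$ commutes with all. On $\{y=0\}$, therefore, bad brackets involve only $F_0,F_2,F_6$. Brackets containing $f$ and an odd number of letters $g$ are combinations of $F_1,F_3$ there.

The singular points are the nonzero points with $y=0$, and there $fV=-4x_4^4$. It follows that \eqref{hold} holds on bounded sets and that Q3 holds if $x_4\ne0$. Let $x_4=0$ and $N=17$. The products in \eqref{van} are combinations of words in $F_0,F_2$ containing $F_2$ at most twice. We have $F_0V=-4x_4^4$ and $F_2V=4x_4^3+2x_3x_4^2$. The field $F_0$ does not lower the order of vanishing in $x_4$, and $F_2$ lowers it by at most one. So \eqref{van} holds. The values
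\[
F_1V=2x_1,\qquad F_3V=2x_2+2x_1x_3,\qquad[F_1,F_3]V=2x_3
\]
are not all zero, and they come from brackets of weights $5$, $11$ and $16$. Hence Q1 holds and $E^*=\varnothing$. On the $x_3$-axis, the decrease is supplied by $[\ad_gf,\ad_g^3f]$, which contains $g$ an even number of times.

Now let $W$ be smooth and positive definite, with zero as an isolated critical point. For analytic $W$ the last property follows from the curve selection lemma. The gradient of a function has index one at a local minimum that is an isolated critical point \cite{Ama}. Put $\omega:=dx_3-x_1dx_2-x_4^3dx_4$. By stability of the degree, for small $\varepsilon>0$ the equation $dW=\varepsilon\omega$ has a solution $z$ with $|z|<1$, and $z\ne0$ because $\omega(0)\ne0$. At $z$,
\[
gW=0,\qquad fW=\varepsilon\big(y^6+x_4^4+(1-x_4)x_4^2y^2\big).
\]
The hypotheses recalled in Remark 1 require $fW\le0$. This forces $y=x_4=0$, so $f(z)=0$, and neither $fW<0$ nor P1 holds. Since $\omega(F_1)=\omega(F_3)=0$, P2(i) and P2(ii) fail. Since $\omega(F_2)=0$ and $\omega(F_6)=1$ at $z$, P2(iii) fails as well. \hfill$\square$

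\medskip\noindent\textbf{Example 2.} Let $J$ be the rotation of $\R^2$ through a right angle, and consider
\[
\dot x=Jx+(x_1^2y^2+y^3)x,\qquad\dot y=u,\qquad V=|x|^2+y^2 .
\]
Near a point with $y=0$, $x_1\ne0$, the norm $|x|$ cannot decrease. Such a point is not a descent point, so no criterion that demands local descent of this $V$ everywhere can apply.

At points with $y=x_1=0$, $x_2\ne0$, take $N=12$. We have $F_0V=0$, $F_1=0$ and $F_2V=2x_1^2|x|^2$. Thus \eqref{van} reduces to $F_2V=F_0F_2V=0$, which is true. Property Q1 holds with $B=\ad_g^3f$, because $F_3V=2|x|^2$. Hence $E=E^*=\{y=0,\ x_1\ne0\}$. A trajectory in this set obeys $\dot x=Jx$ and must leave it. As $fV$ is divisible by $y$, \eqref{hold} holds on bounded sets. By Proposition 3, the system is BSDF-GAS.

\section{Conclusion}
For smooth affine systems with drift, a generalized control Lyapunov function need only be tested on products of corrected bad brackets. Where the inequality \eqref{hold} is available, the test can be omitted on any set that contains no forward trajectory. This gives global sampled-data stabilization for any number of inputs and contains the results of \cite{CT}. No multidegree of Sussmann's family that involves the inputs can be discarded, the products cannot be replaced by single brackets, and for one input the range of weights for bounded feedback cannot be enlarged. The conditions are sufficient for stabilization; the only necessity statement concerns local descent, in the setting of Proposition 4.

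\end{document}
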